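# Prescribing the Total Variation Isoperimetric Profile of a Compact Set in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeFord, Lavenant, Schutzman, and Solomon introduced the total variation (TV) isoperimetric profile as a multiscale description of a shape. They proved that it is convex and begins with a linear piece, and asked whether different shapes can share it. We determine all finite TV profiles of compact subsets of $\mathbb R^n$ for $n\ge3$. They are exactly the convex functions that equal $ht$ on an initial interval of length at least $\omega_n(n/h)^n$, for some $h>0$, where $\omega_n$ is the volume of the unit ball. Consequently, among these sets only the ball is determined by its profile, up to congruence and null sets. The sets we construct are irregular in general: smooth connected domains approximate every such function but cannot realize them all. The characterization fails in the plane. In every dimension $n\ge2$, we also show that a smooth domain whose mean curvature is nowhere locally constant shares its profile with infinitely many smooth domains.

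## 1. Introduction and Motivation.

The isoperimetric inequality lists the possible values of volume and boundary area for a body in $\mathbb R^n$. The *isoperimetric profile* of a shape $\Omega$ records much more: for each $t$, it gives the least boundary area of a subset of $\Omega$ with volume $t$. Motivated by the evaluation of voting districts, DeFord, Lavenant, Schutzman, and Solomon [4] proposed a convex relaxation of this function, the *TV profile* $I^{\rm TV}_\Omega$.

They established three facts about its graph. It is convex, it is linear up to the volume of a Cheeger set, and it lies above the profile of a ball of equal volume [4, Propositions 3.4, 3.6, 3.8]. Their last question is whether two shapes can have the same graph.

In this article we ask how far that description can be improved. For compact sets in dimension at least three, we show that it is complete once the isoperimetric inequality is applied to the Cheeger set.

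### 1.1. Mathematical Overview.

Theorem 3.2 realizes every convex function with a sufficiently long initial linear piece as the TV profile of a compact set in $\mathbb R^n$, $n\ge3$. The realization is exact, and the function need not be smooth. The set can be placed inside a ball of arbitrarily little extra volume. Hence every compact set with finite profile, other than a ball, has infinitely many *twins*, meaning non-congruent sets with the same profile (Corollary 4.1).

The construction starts with a ball foliated by concentric spheres, whose mean curvature is below the slope of the target function. We call the difference the *defect*. We drill thin spindle-shaped holes and bend the leaves so that they slide over the holes tangentially. The curvature stays below the target slope, while a fixed fraction of the defect turns into boundary area. Repeating this step removes the defect.

We then examine the hypotheses. For $n\geq3$, smooth connected domains approximate all of these profiles (Corollary 5.1), but their profiles have no corners (Proposition 5.2). The theorem is false for $n=2$ (Proposition 5.3). A separate argument gives smooth twins, for all $n\ge2$, of smooth domains whose mean curvature is nowhere locally constant (Theorem 4.2).

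### 1.2. Earlier Work.

Most work on this profile starts from a given domain. Stredulinsky and Ziemer [11] describe the minimizers in planar convex sets. Leonardi and Saracco [8] treat Jordan domains without necks and prove convexity properties of their profiles. Zhang, DeFord, and Solomon [12] give an algorithm based on the medial axis.

Some twins can be read off from Alter, Caselles, and Chambolle [1]. Smooth convex bodies that are $C^2$-close to a ball are their own Cheeger sets, so their profiles are linear and depend only on volume and area. Our results concern arbitrary profiles.

The closest inverse result we know is that of Grimaldi and Pansu [5]. They use calibrations to prescribe isoperimetric profiles of surfaces by choosing the Riemannian metric, whereas our metric is Euclidean. Removing a defect in stages follows the pattern of Nash's iteration [10]. Bending a hypersurface around a thin tube under a mean curvature inequality is in the spirit of Lawson and Michelsohn [6]. Cheeger sets with infinitely many holes appear in [7].

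## 2. Background and Preliminaries.

We write $|E|$ for volume, $P(E)=\mathrm{TV}[\mathbb 1_E]$ for perimeter, and $\omega_n$ for the volume of the unit ball. Mean curvature is the sum of the principal curvatures, positive on spheres. Standard facts about perimeter can be found in [9].

### 2.1. Isoperimetry.

For compact $\Omega\subset\mathbb R^n$ of volume $V>0$, the two profiles are

$$I_\Omega(t)=\inf\{P(E):E\subseteq\Omega,\ |E|=t\},\qquad I^{\rm TV}_\Omega(t)=\inf\Big\{\mathrm{TV}[f]:0\le f\le\mathbb 1_\Omega,\ \int f=t\Big\}.$$

We call $\Omega$ a *shape* if $I^{\rm TV}_\Omega$ is finite on $[0,V)$. This is the minimal assumption of [4, Appendix A]. By convexity and lower semicontinuity, the value at $V$ is the limit from the left, so we work on $[0,V)$.

For $\lambda\ge0$, a *$\lambda$-minimizer* is a subset of $\Omega$ minimizing $P(E)-\lambda|E|$. We use the following standard facts, with inclusions understood up to null sets.

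- **(F1)** Minimizers exist, and the minimum equals $\min_t\,(I^{\rm TV}_\Omega(t)-\lambda t)$ [4, proof of Proposition 3.5].
- **(F2)** If $\lambda<\lambda'$, every $\lambda$-minimizer lies in every $\lambda'$-minimizer. The intersection of two $\lambda$-minimizers is a $\lambda$-minimizer. Both statements follow from submodularity of perimeter; see [1].
- **(F3)** If $x$ is in the support of $\mathbb 1_E$ for a $\lambda$-minimizer $E$, then $|E\cap B(x,r)|\ge cr^n$ for $r\le r_0$. The same holds for the complement of $E$ when $B(x,r)\subset\Omega$. The constants depend only on $n$ and an upper bound for $\lambda$. These are the density estimates obtained by comparing $E$ with $E\setminus B(x,r)$ and $E\cup B(x,r)$.

The Cheeger constant $h=\inf_{E\subseteq\Omega}P(E)/|E|$ of a shape is positive and finite. The isoperimetric inequality keeps the volumes of a minimizing sequence away from zero, so a Cheeger set $C$ exists. From $h|C|=P(C)\ge n\omega_n^{1/n}|C|^{1-1/n}$ we obtain

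$$|C|\ge\omega_n(n/h)^n. \tag{2.1}$$

### 2.2. Calibrations.

Let $z$ be a vector field on $\mathbb R^n$ with $|z|\le1$ that is continuous outside a finite set and has distributional divergence in $L^1_{\rm loc}$. Mollifying $z$ gives

$$\mathrm{TV}[f]\ge\int f\,\operatorname{div}z,\qquad \int_E\operatorname{div}z=\int_{\partial^*E}z\cdot\nu_E. \tag{2.2}$$

Here $f$ is bounded with compact support, and $E$ is a bounded set of finite perimeter with reduced boundary $\partial^*E$ and outer normal $\nu_E$.

## 3. Prescribing the Profile.

### 3.1. Statement.

**Definition 3.1.** A function $F:[0,V)\to[0,\infty)$ is *admissible* if it is convex and there is $h>0$ such that

$$t_0:=\omega_n(n/h)^n\le V\qquad\text{and}\qquad F(t)=ht\ \text{ for }0\le t<t_0.$$

**Theorem 3.2.** *Let $n\ge3$ and $0<V<\infty$. A function $F:[0,V)\to[0,\infty)$ is the TV profile of a compact set $\Omega\subset\mathbb R^n$ of volume $V$ if and only if it is admissible.*

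*In that case $\Omega$ can be chosen inside any given ball of volume greater than $V$, and so that*

$$I_\Omega(t)=\max\{n\omega_n^{1/n}t^{1-1/n},\,F(t)\}\qquad(0\le t<V). \tag{3.1}$$

The two terms in (3.1) are the lower bounds for $I_\Omega$ given by the isoperimetric inequality and by the relaxation. Thus no shape with TV profile $F$ has a smaller isoperimetric profile at any volume.

Necessity follows from [4, Propositions 3.4 and 3.6] and (2.1). The rest of this section proves sufficiency. Fix an admissible $F$, put $R=n/h$, and fix $S$ with $\omega_nS^n>V$. Let $B$ be the closed ball of radius $R$ about the origin. Then $|B|=t_0$ and $P(B)=ht_0$.

### 3.2. Sweeps.

Each stage of the construction is a nested family of sets $E_s=\{w\le s\}$ together with its normal field. Holes are the regions where $w=+\infty$.

**Definition 3.3.** A *sweep* is a triple $(w,z,U)$ with the following properties.

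- **(S1)** The function $w:\mathbb R^n\to[R,\infty]$ is lower semicontinuous, $w(x)\ge|x|$, and $\{w=R\}=B$.
- **(S2)** The field $z$ is as in §2.2, and $z=x/R$ on $B$.
- **(S3)** The set $U\subseteq\{R<w<S\}$ is open, and $E_S\setminus(B\cup U)$ is null. On $U$, the function $w$ is smooth, $\nabla w\ne0$, and $z=\nabla w/|\nabla w|$.
- **(S4)** For $s=S$ and for almost every $s\in(R,S)$, the set $E_s$ has finite perimeter and $\nu_{E_s}=z$ almost everywhere on $\partial^*E_s$.

Each $E_s$ is compact. By (S3), the function $v(s)=|E_s|$ is continuous on $[R,S]$, and $v(R)=t_0$. The volume coordinate $\tau=v\circ w$ therefore pushes Lebesgue measure on $E_s\setminus B$ forward to Lebesgue measure on $[t_0,v(s)]$.

Let $\mu:[0,\infty)\to[h,\infty)$ be continuous and nondecreasing, with $\mu=h$ on $[0,t_0]$. It will approximate $F'$. Set

$$M(t)=\int_0^t\mu,\qquad c=\mu(\tau)-\operatorname{div}z\ \text{ on }U,\qquad D=\int_Uc.$$

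We call the sweep *$\mu$-strict* if $\inf_Uc>0$, and we call $D$ its *defect*. Since $\operatorname{div}z=h$ on $B$, (2.2) gives

$$P(E_s)=M(v(s))-\int_{E_s\cap U}c \tag{3.2}$$

for the values of $s$ in (S4).

**Lemma 3.4.** *For a $\mu$-strict sweep, $P(E_s)\le M(v(s))$ for all $s\in[R,S]$. Moreover, if $0\le f\le\mathbb 1_{E_S}$ and $\int f=t$, then $\mathrm{TV}[f]\ge M(t)-D$.*

*Proof.* The first claim follows from (3.2), continuity of $v$, and lower semicontinuity of perimeter. For the second, (2.2) gives

$$\mathrm{TV}[f]\ge\int f\mu(\tau)-D.$$

The function $\mu(\tau)$ on $E_S$ has the same distribution as the nondecreasing function $\mu$ on $[0,v(S)]$. Since $0\le f\le1$, the integral is at least $\int_0^t\mu$. ∎

### 3.3. Reducing the Defect.

We use one model hole. In the next lemma, points are written $(x,y)\in\mathbb R^{n-1}\times\mathbb R$. For small $\varepsilon>0$, let

$$\rho(y)=\varepsilon\exp\!\big(-1/(1-y^2)\big)\ \text{ for }|y|<1,\qquad\rho(y)=0\ \text{ otherwise},$$

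and let $K=\{|y|\le1,\ |x|\le\rho(y)\}$. The boundary of this spindle is smooth except at its two tips.

**Lemma 3.5 (Spindle).** *Let $n\ge3$. There is $C_0=C_0(n)\ge1$ such that, for all small $\varepsilon$, we have $P(K)\ge\varepsilon^{n-2}/C_0$ and there is a continuous function $W$ on $\mathbb R^n\setminus\operatorname{int}K$ with the following properties.*

*(a) $y\le W\le y+1$, and $W=y$ outside $\{|x|\le1,\ |y|\le1\}$.*

*(b) Off $K$, the function $W$ is smooth and $\nabla W\neq0$. The field $N=\nabla W/|\nabla W|$ extends continuously to $\partial K$ minus the tips, where it is the unit normal pointing into $K$. Both $\nabla W$ and $\operatorname{div}N$ are integrable on bounded sets.*

*(c) Off $K$, the second fundamental form $A$ of the level sets, with $\operatorname{tr}A=\operatorname{div}N$, satisfies*

$$\operatorname{tr}A+\frac{|A|+|N-e_n|}{C_0\log(1/\varepsilon)}\le C_0\,\varepsilon^{n-2}.$$

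The proof is a direct computation, given in Appendix A. The area gained and the curvature spent have the same order $\varepsilon^{n-2}$. The second term in (c) leaves room to transplant the model into a curved foliation.

**Proposition 3.6.** *For $n\ge3$ there is $\theta=\theta(n)\in(0,1)$ with the following property. Given a $\mu$-strict sweep and $\eta>0$, there is a $\mu$-strict sweep $(w',z',U')$ with*

$$w'\ge w,\qquad \sup_{[R,S]}|v-v'|\le\eta,\qquad D'\le(1-\theta)D.$$

*Proof.* The function $c$ is continuous and integrable on $U$, and $c_*=\inf_U c>0$. Choose a finite union $Q\subset U$ of closed cubes with $\int_Qc\ge D/2$. Constants denoted by $C_Q$ may depend on the sweep, $\mu$, and $Q$, but not on the small parameter $\delta$ below.

*Cells.* For $p\in Q$, the inverse function theorem gives a smooth chart $\Psi_p$ such that $\Psi_p(0)=p$, the differential $D\Psi_p(0)$ is orthogonal, and

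$$w(\Psi_p(x,y))=w(p)+|\nabla w(p)|\,y.$$

These charts are defined on a common ball and have uniformly bounded second derivatives. For $p\in Q\cap6\delta\mathbb Z^n$, consider the cell $\{\Psi_p(\delta\zeta):|\zeta|<2\}$. For small $\delta$ it lies in $B(p,3\delta)$. The cells are thus disjoint and contained in a fixed compact subset of $U$.

In the cell at $p$, use Lemma 3.5 with $\varepsilon=\varepsilon_p$ defined by

$$C_0\,\varepsilon_p^{\,n-2}=\delta\,c(p)/2. \tag{3.3}$$

The *hole* is $\Psi_p(\delta K)$. Put $w'=+\infty$ in its interior, and elsewhere in the cell put

$$w'(\Psi_p(\delta\zeta))=w(p)+\delta|\nabla w(p)|\,W(\zeta).$$

Outside the cells keep $w$ and $z$. Let $U'$ be $U$ minus the holes, and set $z'=\nabla w'/|\nabla w'|$ on $U'$.

To define $z'$ in a hole, extend $N$ to the interior of $K$ by

$$N=(1+\rho'^2)^{-1/2}\,(-x/\rho,\ \rho').$$

This matches the boundary values of $N$, and it satisfies $|N|\le1$ and $|DN|\le C/\rho\in L^1(K)$. With $\Lambda=(D\Psi_p)^{-\top}$, put $z'=|N|\,\Lambda N/|\Lambda N|$, read as $0$ where $N=0$. This is a Lipschitz function of the point and of $N$, and off the hole it agrees with the definition above.

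*The result is a sweep.* Outside the open holes, $0\le w'-w\le C_Q\delta$. In particular $w'<S$ on $U'$ for small $\delta$, and (S1) and (S3) hold.

The field $z'$ has integrable classical divergence on both sides of each hole boundary and is continuous across it. The tips are removable because $z'$ is bounded. This gives (S2).

Within a cell, $\partial E'_s$ lies in the union of the hole boundary and the level set $\{w'=s\}\cap U'$. By (b) and the coarea formula, this union has finite area for almost every $s$. On the level set the outer normal is $z'$. At reduced boundary points on the hole, other than the tips, the outer normal points into the hole, so it again equals $z'$. Finally, $E'_S$ is $E_S$ minus the open holes. This gives (S4).

*Volumes.* The holes have total volume at most $C_Q\max_p\varepsilon_p^{n-1}=o(1)$ as $\delta\to0$. Together with $0\le w'-w\le C_Q\delta$ and uniform continuity of $v$, this shows that $v'\to v$ uniformly. Hence

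$$\sup_{U'}|\mu(\tau')-\mu(\tau)|\to0. \tag{3.4}$$

*Curvature.* Dilate a cell by $1/\delta$, and let $\Theta$ be the inverse of the resulting chart. Then $J=D\Theta$ is within $C_Q\delta$ of an orthogonal matrix, and $|D^2\Theta|\le C_Q\delta$. By the chain rule, the level sets of $W\circ\Theta$ have mean curvature

$$\frac1{|J^\top N|}\sum_{i=1}^{n-1}\Big(A(Ju_i,Ju_i)+N\cdot D^2\Theta(u_i,u_i)\Big),$$

where the $u_i$ form an orthonormal basis of $(J^\top N)^\perp$.

The terms containing $A$ contribute $\operatorname{tr}A$, up to an error $C_Q\delta|A|$. The remaining terms form a function of the unit vector $N$ with Lipschitz constant $C_Q\delta$. Its value at $N=e_n$ is the mean curvature of the old dilated leaf, namely $\delta\operatorname{div}z$. Therefore

$$\delta(\operatorname{div}z'-\operatorname{div}z)\le\operatorname{tr}A+C_Q\delta\,(|A|+|N-e_n|).$$

By (3.3), $\delta\log(1/\varepsilon_p)\to0$ uniformly in $p$. So for small $\delta$, property (c) bounds the right side by $C_0\varepsilon_p^{n-2}=\delta c(p)/2$. Also $c(p)\le\frac32c$ throughout the cell. With (3.4), we obtain

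$$c'\ge c/4-o(1)\ge c_*/8\quad\text{on }U'.$$

Thus the new sweep is $\mu$-strict.

*Defect.* For small $\delta$, the hole at $p$ has perimeter at least

$$\tfrac12\,\delta^{n-1}\varepsilon_p^{n-2}/C_0=\delta^nc(p)/(4C_0^2).$$

The Riemann sums $\sum_p(6\delta)^nc(p)$ converge to $\int_Qc\ge D/2$. Hence, for small $\delta$,

$$P(E'_S)\ge P(E_S)+\theta D,\qquad\theta=(16\cdot6^nC_0^2)^{-1}.$$

By (3.2), $D=M(v(S))-P(E_S)$, and likewise for $D'$. Since $v'(S)\le v(S)$, it follows that $D'\le(1-\theta)D$. ∎

The scale $\delta$ depends on the given sweep, but $\theta$ does not. Finitely many repetitions therefore make the defect as small as we like, with arbitrarily little loss of volume.

### 3.4. Passing to the Limit.

*Proof of Theorem 3.2.* Let $\lambda(t)$ be the left derivative of $F$ on $(0,V)$. Set $\lambda(0)=h$, and set $\lambda(t)=\lambda(V-)\in[h,\infty]$ for $t\ge V$. The functions

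$$\mu_j(t)=\inf_{0\le t'\le t}\{\lambda(t')+j(t-t')\}$$

are Lipschitz, nondecreasing, and equal to $h$ on $[0,t_0]$. They increase to $\lambda$ as $j\to\infty$, so their primitives $M_j$ increase to $F$ on $[0,V)$.

Start with

$$w_0=\max(R,|x|),\qquad z_0=x/w_0,\qquad U_0=\{R<|x|<S\}.$$

This sweep is $\mu_1$-strict, because $\operatorname{div}z_0\le(n-1)/R<h$ on $U_0$. A $\mu_j$-strict sweep is also $\mu_{j+1}$-strict.

Fix $0<\eta<\omega_nS^n-V$. Repeated use of Proposition 3.6 gives sweeps with $w_0\le w_1\le\cdots$ such that, for $j\ge1$, the $j$th is $\mu_j$-strict, has defect at most $1/j$, and satisfies $\sup|v_j-v_{j-1}|\le2^{-j}\eta$.

Define the compact sets

$$E_s=\bigcap_j\{w_j\le s\}.$$

Their volume $v(s)$ is the uniform limit of $v_j(s)$. It is thus continuous, with $v(R)=t_0$ and $v(S)>V$. Choose $s_*$ with $v(s_*)=V$, and put $\Omega=E_{s_*}$. Then $B\subseteq\Omega\subseteq\{|x|<S\}$.

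If $0\le f\le\mathbb 1_\Omega$ has mass $t<V$, Lemma 3.4 gives $\mathrm{TV}[f]\ge M_j(t)-1/j$ for every $j$. Hence $I^{\rm TV}_\Omega\ge F$.

For $t_0\le t<V$, choose $s\le s_*$ with $v(s)=t$. Lemma 3.4 and lower semicontinuity give

$$P(E_s)\le\liminf_jM_j(v_j(s))\le\lim_jF(v_j(s))=F(t).$$

So $I_\Omega(t)=I^{\rm TV}_\Omega(t)=F(t)$ in this range.

For $t<t_0$, the function $(t/t_0)\mathbb 1_B$ has total variation $ht$, and $\Omega$ contains a ball of volume $t$. This proves both $I^{\rm TV}_\Omega=F$ and (3.1). ∎

**Example 3.7.** Let $n\geq 3$ and $t_0<V$. The second derivative $F''$ may be any nonnegative measure on $[t_0,V)$ that is finite on compact subsets. A profile can therefore have corners at a dense subset of $(t_0,V)$, or a Cantor staircase as its derivative. Any relatively closed subset of $[t_0,V)$ occurs as the set of volumes near which the profile is not affine.

By (F1) and (F2), the derivative of the profile is the increasing rearrangement of the function assigning to $x\in\Omega$ the value of $\lambda$ at which $x$ enters the $\lambda$-minimizers. This function is the variational mean curvature, a notion going back to [2]. Theorem 3.2 thus also lists its possible distributions on shapes when $n\ge3$.

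## 4. Uniqueness.

We now turn to the last question of [4].

### 4.1. Compact Sets.

**Corollary 4.1.** *Let $n\ge3$, and identify sets that are congruent up to null sets. A ball is determined among shapes by its TV profile. Every other shape shares its TV profile with infinitely many shapes.*

*Proof.* The profile determines the volume $V$ and the perimeter $I^{\rm TV}_\Omega(V)$. The first statement, already contained in [4, Proposition 3.8], is thus the equality case of the isoperimetric inequality.

Suppose $\Omega$ is not a ball, and let $R_V$ be the radius of a ball of volume $V$. No shape with the profile of $\Omega$ is a ball, so each has essential circumradius greater than $R_V$. Theorem 3.2 provides such shapes with essential circumradius arbitrarily close to $R_V$. Infinitely many different circumradii therefore occur. ∎

### 4.2. Smooth Domains.

Those twins may be irregular even when $\Omega$ is smooth. Under a mild condition there are smooth twins as well.

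**Theorem 4.2.** *Let $n\ge2$, and let $\Omega\subset\mathbb R^n$ be a compact domain with $C^\infty$ boundary. Suppose its mean curvature $H$ is not constant on any nonempty open subset of $\partial\Omega$. Then there is a sequence of pairwise non-congruent $C^\infty$ domains, converging to $\Omega$ in $C^2$, with the same TV profile as $\Omega$.*

By Alexandrov's theorem, this applies whenever $\partial\Omega$ is real-analytic and has no spherical component. If $\Omega$ is convex with positive principal curvatures, the twins can be taken convex.

*Proof.* We find a patch of boundary that every minimizer either contains or avoids, and we deform that patch.

Let $C$ be a Cheeger set of least volume, which exists by (2.1) and compactness. Every $\lambda$-minimizer contains $C$ or is disjoint from it. Indeed, minimizers are empty for $\lambda<h$, and (F2) covers $\lambda\ge h$.

*A contact point.* The boundary of a Cheeger set of a $C^{1,1}$ domain is $C^{1,1}$ near $\partial\Omega$ [3]. Its mean curvature $H_C$ equals $h$ in the interior of $\Omega$ and equals $H$ almost everywhere on the contact set $\partial C\cap\partial\Omega$. Inward variations give $H_C\le h$ almost everywhere.

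If $H_C=h$ almost everywhere, the first variation under dilations would give $(n-1)P(C)=nh|C|$, contradicting $P(C)=h|C|$. So the contact set has a point of density, relative to $\partial\Omega$, at which $H<h$.

Take this point as the origin, and write locally

$$\Omega=\{y\le\psi(x)\},\qquad C=\{y\le\psi(x)-d(x)\},$$

where $\psi(0)=0$, $\nabla\psi(0)=0$, and $d\ge0$ is $C^{1,1}$. Every $x$ is within $o(|x|)$ of a contact point, where $d$ and $\nabla d$ vanish. Hence $d(x)=o(|x|^2)$.

*A barrier.* Fix $h_1$ with $H(0)<h_1<h$. Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ for $|x|\le1/2$ and to $1$ for $|x|\ge3/4$. Choose $a>0$ so small that, for all small $r$, the graph of

$$b(x)=\psi(x)-ar^2\chi(x/r)$$

has mean curvature less than $h_1$ over $|x|\le r$. Then fix $r$ so small that the compact set

$$\Gamma=\{|x|\le r,\ -r\le y\le\psi(x)-\tfrac12ar^2\}$$

lies in the interior of $C$. For $\varphi\in C_c^\infty(\{|x|<r/4\})$ with small $C^2$ norm, let $\Omega_\varphi$ be obtained by replacing $\psi$ with $\psi+\varphi$. Put

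$$Z_0=\{|x|<r/2,\ |y|<r\},\qquad Z_1=\{|x|<r/3,\ |y|<r/2\}.$$

Suppose that $\lambda\ge h_1$ and that a $\lambda$-minimizer $E$ of $\Omega_\varphi$ contains $\Gamma$. Let $G=\{|x|<r,\ -r<y<b+\varphi\}\subset\Omega_\varphi$. Let $N$ be the upward unit normal to the graph of $b+\varphi$, extended independently of $y$. The set $G\setminus E$ stays away from the sides and bottom of $G$, so the Gauss–Green formula gives

$$P(E\cup G)-P(E)\le\int_{G\setminus E}\operatorname{div}N.$$

Since $\operatorname{div}N<\lambda$, minimality forces $|G\setminus E|=0$. Thus $E\supseteq\Omega_\varphi\cap Z_0$. In particular, $C\supseteq\Omega\cap Z_0$.

*A dichotomy.* We claim that, for $\varphi$ small in $C^2$, every $\lambda$-minimizer of $\Omega_\varphi$ either contains $\Omega_\varphi\cap Z_1$ or is disjoint from it.

Consider $\varphi_k\to0$ and $\lambda_k$-minimizers $E_k$ of $\Omega_{\varphi_k}$ with $\lambda_k\le h+1$. The domains are images of $\Omega$ under diffeomorphisms tending to the identity in $C^1$. So along a subsequence, $\lambda_k\to\lambda$ and $E_k$ converges in $L^1$ to a $\lambda$-minimizer $E$ of $\Omega$.

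- If $E\supseteq C$, then $\lambda\ge h$, and (F3) applied to the complements gives $E_k\supseteq\Gamma$ for large $k$. The barrier argument then applies.
- If $E$ is disjoint from $C$, then $|E_k\cap Z_0|\to0$, and (F3) gives $|E_k\cap Z_1|=0$ for large $k$.

This proves the claim for $\lambda\le h+1$. At $\lambda=h+1$ only the first case occurs, and (F2) extends it to all larger $\lambda$.

*The deformation.* Suppose $\Omega_\varphi$ has the same volume and perimeter as $\Omega$. Exchanging $\Omega\cap Z_1$ and $\Omega_\varphi\cap Z_1$ then turns a minimizer in either domain into a competitor in the other, with unchanged volume and perimeter. The minimum values agree for every $\lambda$. By (F1) and Legendre duality, the TV profiles agree.

The differentials of volume and perimeter at $\varphi=0$ are $\int\varphi\,dx$ and $\int H\varphi\,dx$. They are independent because $H$ is not constant on the patch. Choose $\varphi_1,\varphi_2$ on which they form an invertible matrix, and a nonzero $\zeta\in C_c^\infty(\mathbb R^{n-1})$. For large $k$, the implicit function theorem gives $\alpha_k,\beta_k\to0$ such that

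$$\varphi=k^{-5/2}\zeta(kx)+\alpha_k\varphi_1+\beta_k\varphi_2$$

preserves both quantities. These perturbations tend to zero in $C^2$, while the maximum of $|\nabla H|$ on $\partial\Omega_\varphi$ grows like $k^{1/2}$. A subsequence is therefore pairwise non-congruent. ∎

## 5. The Role of the Hypotheses.

### 5.1. Regularity.

For $n\ge3$, restricting to smooth domains adds no constraint that is preserved under pointwise limits.

**Corollary 5.1.** *Let $n\ge3$. A finite function on $[0,V)$ is a pointwise limit of TV profiles of smooth connected compact domains of volume $V$ if and only if it is admissible.*

*Proof.* Given an admissible $F$, take $\Omega$ from Theorem 3.2. Choose uniformly bounded smooth connected domains $\Omega_j\supseteq\Omega$ with $|\Omega_j\setminus\Omega|\to0$, by taking small neighborhoods and joining their components with thin tubes.

Inclusion gives $I^{\rm TV}_{\Omega_j}\le F$, and compactness in $BV$ gives $\liminf_j I^{\rm TV}_{\Omega_j}\ge F$. By convexity the convergence is locally uniform on $(0,V)$, so it persists after rescaling $\Omega_j$ to volume $V$.

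Conversely, suppose admissible functions $F_j$ converge to a finite $F$. Their initial slopes satisfy $n(\omega_n/V)^{1/n}\le h_j\le2F_j(V/2)/V$. A subsequence of the slopes converges to some $h>0$, and Definition 3.1 passes to the limit. ∎

Exact realization does require a wider class of sets.

**Proposition 5.2.** *If a shape has connected interior and $|\partial\Omega|=0$, its TV profile is differentiable on $(0,V)$.*

*Proof.* At a corner $t$, (F1) provides a set $E$ of volume $t$ that is a $\lambda$-minimizer for an interval of values of $\lambda$. Subtracting the first variation identities for two of these values gives $\int_E\operatorname{div}X=0$ for every smooth field $X$ compactly supported in the interior of $\Omega$. Thus $\mathbb 1_E$ is constant there, contradicting $0<t<V$. ∎

### 5.2. The Plane.

When $n=2$, the perimeter of a spindle no longer tends to zero with its thickness, and Theorem 3.2 fails.

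**Proposition 5.3.** *For $n=2$ and $V>\pi$, the admissible function $F(t)=2t+(t-\pi)_+^2$ is not the TV profile of a compact set.*

*Proof.* Suppose it is the profile of $\Omega$. For $\pi<t<V$, let $E_t$ be an $F'(t)$-minimizer. By (F1) and (F2), these sets are nested, with $|E_t|=t$ and $P(E_t)=F(t)$. Their limit $E_\pi$ has area $\pi$ and perimeter at most $2\pi$. It is therefore a unit disc, which we center at the origin.

Let $K_t\subseteq\Omega$ be the support of $\mathbb 1_{E_t}$. By (F3), $K_t$ depends continuously on $t\in[\pi,V)$ in the Hausdorff distance. The functions

$$\gamma_t(\vartheta)=\max\{\gamma\ge0:(1+\gamma)e^{i\vartheta}\in K_t\}$$

are upper semicontinuous and tend uniformly to zero as $t\downarrow\pi$.

If a smooth function $\psi$ touches $\gamma_t$ locally from above, the polar curve $r=1+\psi$ has curvature at most $F'(t)$ at that point. Otherwise, make the contact strict by adding a quartic term, lower the curve slightly, and remove the nearby part of $E_t$ beyond it. The Gauss–Green formula for the normal field of the curves $r=1+\psi+\mathrm{const}$ shows that this decreases $P(E)-F'(t)|E|$.

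The curvature of a polar curve $r=g(\vartheta)$ is $(g^2+2g'^2-gg'')/(g^2+g'^2)^{3/2}$. It equals $5/2$ when $(g,g',g'')=(1,0,-3/2)$. So there is a small $a>0$ such that, for all $t$ near $\pi$, we have $\gamma_t<a^2/3$ and

$$\text{no }\psi\text{ touches }\gamma_t\text{ from above at a point where }|\psi'|\le a\text{ and }\psi''=-3/2. \tag{5.1}$$

Fix $\vartheta_0$ and compare $\gamma_t(\vartheta_0\pm u)$ with $\gamma_t(\vartheta_0)+au-\frac34u^2$ on $0\le u\le2a/3$. The difference is nonpositive at both ends, and (5.1) excludes a positive interior maximum. Hence $\gamma_t$ is $a$-Lipschitz. Every touching function now has slope at most $a$ at the contact point, so (5.1) shows that $\gamma_t+\frac34\vartheta^2$ is convex. Since $\gamma_t$ is periodic and nonnegative, integration by parts gives

$$\int_0^{2\pi}\gamma_t'^2\le\frac32\int_0^{2\pi}\gamma_t.$$

Hausdorff continuity and the uniform Lipschitz bound make $\gamma_t(\vartheta)$ continuous in $t$, and $\gamma_\pi=0$. By the intermediate value theorem, $\Omega$ contains the whole region $\Sigma=\{r\le1+\gamma_t(\vartheta)\}$. For $t$ slightly above $\pi$, we have $\int\gamma_t>0$ and

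$$P(\Sigma)\le\int_0^{2\pi}\big(1+\gamma_t+\tfrac12\gamma_t'^2\big)\le2\pi+\frac74\int_0^{2\pi}\gamma_t<2|\Sigma|\le F(|\Sigma|).$$

This contradicts $I^{\rm TV}_\Omega=F$. ∎

## 6. Discussion and Conclusion.

For compact sets in dimension at least three, convexity and the Cheeger bound (2.1) are the only restrictions on a finite TV profile. Every such profile belongs to a set that fills almost all of a ball. The profile alone therefore gives no lower bound on how far a compact set is from a ball in volume. Two questions remain open here:

- For $n\ge3$, is every admissible function that is smooth on $[0,V]$, and linear on an interval strictly longer than $[0,t_0]$, the exact profile of a smooth connected domain?
- Does Theorem 4.2 hold for every smooth domain other than a ball? Our deformation needs the mean curvature to vary on a patch touched by the Cheeger set.

## Appendix A. The Spindle.

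We prove Lemma 3.5. Notation introduced here is local to the appendix, and constants depend only on $n$. The bound on $P(K)$ follows from $P(K)\ge(n-1)\omega_{n-1}\int\rho^{n-2}\,dy$.

Put $r=|x|$, $\kappa=1/\log(1/\varepsilon)$, and $a=n-2-\kappa$. For small $\varepsilon$ we have $a\ge3/4$, and $\varepsilon^a=e\,\varepsilon^{n-2}$. Fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $r>\rho(y)$ define

$$q(r,y)=\Big(\frac{\rho(y)}r\Big)^a\chi(r),\qquad g(r,y)=\int_r^\infty\frac{q(u,y)}{\sqrt{1-q(u,y)^2}}\,du,\qquad W=y+g,$$

with $g=0$ for $|y|\ge1$. Since $\rho^a$ is smooth, $W$ is smooth off $K$.

On $\{r\ge1/2\}$, the $C^2$ norm of $g$ is $O(\varepsilon^{n-2})$. On $\{|y|\ge1\}\setminus K$, all derivatives of $g$ vanish. The assertions of the lemma hold in these two regions, so assume from now on that $|y|<1$ and $\rho(y)<r\le1/2$.

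**Size estimates.** Set

$$\xi=r/\rho,\qquad q=\xi^{-a},\qquad p=\sqrt{1-q^2},\qquad G(\xi)=\int_1^\xi\frac{u^{-a}}{\sqrt{1-u^{-2a}}}\,du.$$

Then

$$g=g_0(y)-\rho\,G(\xi),\qquad g_0(y)=\Phi(\rho(y))+g(\tfrac12,y),\qquad\Phi(\rho)=\rho\,G\big(\tfrac1{2\rho}\big).$$

Since $a\ge3/4$, we have $G(\xi)+\xi^{1-a}\le C\xi^{1/4}\le C\rho^{-1/4}$. For $\xi\ge2$ we also have $\xi G'+\xi^2|G''|\le C\xi^{1/4}$. It follows that

$$\Phi\le C\rho^{3/4},\qquad|\Phi'|\le C\rho^{-1/4},\qquad|\Phi''|\le C\rho^{-5/4}.$$

The definition of $\rho$ gives $|\rho'|+|\rho''|\le C\varepsilon^{1/4}\rho^{3/4}$. Combining these bounds,

$$g_0+|g_0'|+|g_0''|+(|\rho'|+|\rho''|)\big(G(\xi)+\xi^{1-a}\big)\le C\varepsilon^{3/4}. \tag{A.1}$$

Also $0\le g\le g_0$, and $g_0\to0$ as $|y|\to1$. So $W$ extends continuously to $\partial K$, and (a) holds.

**The normal.** Define

$$b=1+g_0'-\rho'G(\xi),\qquad\ell=\rho'\xi^{1-a},\qquad m=pb+\ell,\qquad L=\sqrt{q^2+m^2}.$$

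In $(r,y)$ components, $p\nabla W=(-q,m)$, so $N=(-q,m)/L$. By (A.1), both $b$ and $L$ equal $1+O(\varepsilon^{3/4})$. In particular $\nabla W\ne0$, and $|\nabla W|=L/p$ is integrable.

As $r\downarrow\rho$, the vector $(-q,m)$ tends to $(-1,\rho')$, which is normal to $\partial K$ and points into $K$. Moreover $|N-e_n|\le Cq$. This is trivial if $q>1/2$, and otherwise it follows from $m\ge1/2$.

**Curvatures.** The derivative $T=m\,\partial_r+q\,\partial_y$ is tangent to the level curves in the $(r,y)$-plane. We have

$$T\xi=\frac{m-\ell}{\rho}=\frac{pb}{\rho}.$$

The factor $p$ cancels the square-root singularity at $\partial K$. Explicitly,

$$Tq=-\frac{aqpb}r,\qquad Tp=\frac{aq^2b}r,$$

$$Tb=q(g_0''-\rho''G)-\frac{\ell b}r,\qquad T\ell=q\rho''\xi^{1-a}+(1-a)\frac{\ell pb}r.$$

Substituting into $Tm=b\,Tp+p\,Tb+T\ell$ yields

$$q\,Tm-m\,Tq=\frac{aqb^2}r+q^2\Big(p(g_0''-\rho''G)+\rho''\xi^{1-a}\Big).$$

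By (A.1), the principal curvature along the meridian is

$$\frac{q\,Tm-m\,Tq}{L^3}=\frac qr\big(a+O(\varepsilon^{3/4})\big).$$

The other $n-2$ principal curvatures equal $-q/(Lr)$. Since $\varepsilon^{3/4}=o(\kappa)$, we conclude that

$$\operatorname{tr}A=\frac qr\big(-\kappa+O(\varepsilon^{3/4})\big)\le-\frac{\kappa q}{2r},\qquad|A|+|N-e_n|\le\frac{Cq}r.$$

For $C_0\ge2C$, the left side of (c) is thus nonpositive in this region. Finally, $|\operatorname{div}N|\le C/r$, which is integrable because $n-1\ge2$. This completes (b) and (c). ∎
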